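# What Permutation Randomization Covers in Nonsmooth Nonconvex Optimization: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly permuting the coordinates of an iterate has been proposed as a way to make a gradient method explore. Each step has only finitely many outcomes, which prompts a question: *How large is the set of points that such a method keeps approaching?* We answer it for gradient descent with step size $\eta$ on $\frac12\|x-a\|^2+h(x)$, where $h$ is any continuous piecewise affine function on $\mathbb R^D$ and $D\ge3$. For every rational $\eta\in(0,2)\setminus\{1\}$ and almost every $a$, the limit set of the centered iterates almost surely has dimension $\min\{D-1,\ \log D!/\log(1/|1-\eta|)\}$. It has positive $(D-1)$-dimensional volume if and only if $D!\,|1-\eta|^{D-1}>1$, and it contains a cube if $D!\,|1-\eta|^{2(D-1)}>1$. None of these formulas depends on $h$. The main tool is a rank inequality for sequences of permutations.

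## 1 Introduction

Randomization is indispensable in nonsmooth nonconvex optimization. Randomized methods find Goldstein stationary points at a dimension-free rate, whereas deterministic methods cannot [2] and in fact need exponentially many queries [3, 4].

Zhang et al. [1] studied an unusual source of randomness: permuting the coordinates of the iterate itself. They argue that cubes placed around the resulting coordinates eventually cover the domain, exactly or up to a small set. The radii of those cubes are left free and the step size plays no part, so the argument does not determine which vectors are approached. We determine the size of that set.

The closest work in optimization treats stochastic gradient methods as iterated function systems. Camuto et al. [5] bound the dimension of their invariant measures from above, and Shirokoff and Zaleski [6] study these measures for separable objectives. In fractal geometry, Hochman [7] computes the dimension of exponentially separated self-similar sets with irreducible linear parts. Shmerkin and Solomyak [8, 9] prove absolute continuity for typical parameters on the line. In higher dimensions, positive volume [10] and nonempty interior [11] are known for suitable affine systems when every map is translated independently.

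These results do not apply directly here. The gradient map is discontinuous, and its $D!$ permuted copies share only $D$ parameters. The smooth subsystems that we extract preserve every direction, so dimension could be lost along a subspace. Hochman notes that he knows no general method for excluding this loss [7, §1.2]. We exclude it using the combinatorics of permutations.

*Our Contributions*: Put $s=\log D!/\log(1/|1-\eta|)$.

1. Limitation of Every Permutation Rule (Theorem 3.2): However the permutations are chosen, the limit set has dimension at most $s$.

2. Exact Dimension and Sharp Threshold (Theorem 4.3): For every $h$ and almost every $a$, uniform permutations attain dimension $\min\{D-1,s\}$. Positive volume appears at $|1-\eta|=(D!)^{-1/(D-1)}\sim e/D$.

3. Rank Inequality (Lemma 4.6): More than $(j!)^n$ permutation sequences of length $n$ generically move the iterate in at least $j$ independent directions.

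4. Necessity of an Exceptional Set (Theorem 5.2): An equally spaced minimizer can give zero volume far above the threshold.

Appendices A and B contain the proofs for Sections 3 and 4.

## 2 Preliminaries

We fix $D\ge3$ and $\eta\in(0,2)\setminus\{1\}$, and study

$$\min_{x\in\mathbb R^D}\ f(x)=\tfrac12\|x-a\|^2+h(x).\tag{1}$$

For example, $h$ may be a piecewise linear loss of a ReLU network, viewed as a function of its input or of the weights in one layer.

Table 1: Notation

| Symbols | Definitions |
|---|---|
| $d,\ N,\ \lambda$ | $D-1,\ D!,\ 1-\eta$ |
| $s$ | $\log N/\log(1/\lvert\lambda\rvert)$ |
| $S_D$ | The permutation matrices, with $Qe_l=e_{Q(l)}$ |
| $H,\ \Pi$ | The hyperplane $\mathbf 1^\perp$ and the orthogonal projection onto it |
| $\mathcal M$ | The matrices with zero row and column sums |
| $\dim\nu$ | The infimum of the Hausdorff dimensions of sets of positive $\nu$-measure |
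| $\lVert p\rVert$ | The largest modulus of a coefficient of a polynomial $p$ |

**Assumption 2.1.** There are affine functions $\ell_1,\dots,\ell_\kappa$ with unit gradients such that the continuous function $h$ is affine on each level set of $\sigma(x)=(\operatorname{sign}\ell_i(x))_{i\le\kappa}$. The oracle returns a vector $g(x)$ that depends only on $\sigma(x)$ and equals $\nabla h(x)$ when no $\ell_i(x)$ vanishes.

**Definition 2.1** (*Permutation-Randomized Gradient Descent*). Let $\mathcal G(x)=\lambda x+\eta a-\eta g(x)$ and $x_{t+1}=R_{t+1}\mathcal G(x_t)$. Unless stated otherwise, the $R_t$ are independent and uniform on $S_D$.

**Definition 2.2** (*The Covered Set*). Let $\Omega$ be the set of limit points of $(x_t)$. The covered set is $\Lambda=\Pi\Omega$. We center because permutations do not change the coordinate mean. Volume, interior and cubes are taken in $H$.

It suffices to consider $a$ in an arbitrary fixed ball $\mathbb A$. Since $g$ is bounded, a large closed ball $X$ about the origin is then invariant and absorbs every trajectory.

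**Definition 2.3** (*Words and Itineraries*). For a word $w=(R_1,\dots,R_n)$, let $F_w$ be the map $x_0\mapsto x_n$. The itinerary of $(x_0,a)$ is $(\sigma(x_0),\dots,\sigma(x_{n-1}))$. With $Q_k=R_n\cdots R_{n-k}$, we have

$$F_w(x)=\lambda^nQ_{n-1}x+\eta B_wa+c,\qquad B_w=\sum_{k<n}\lambda^kQ_k.\tag{2}$$

The vector $c$ is determined by $w$ and the itinerary. It lies in a finite set $\mathcal C_n$ that does not depend on $a$. The map $w\mapsto(Q_0,\dots,Q_{n-1})$ is a bijection of $S_D^n$.

**Definition 2.4** (*Admissible Step Size*). Consider square matrices of order at most $d$ whose entries are polynomials of degree less than $n$ with coefficients in $\{0,\pm1\}$. Let $\mathcal P_n$ consist of those of their determinants $p$ that satisfy $p(0)=\pm1$. We call $\eta$ admissible if there are $z\in\{\lambda,1/\lambda\}$ and $C$ such that $|p(z)|\ge e^{-Cn}$ for all $n\ge1$ and $p\in\mathcal P_n$.

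## 3 The Limitation of Permutation Randomization

**Lemma 3.1** (Kinks Create Few Itineraries). For each $\epsilon>0$ there is $C$ such that, for every word of any length $n$, the pairs $(x_0,a)\in X\times\mathbb A$ have at most $Ce^{\epsilon n}$ itineraries.

**Theorem 3.2** (Limitation of Every Permutation Rule). For every $a$, $x_0$ and sequence of permutations, $\Omega$ has upper box dimension at most $s$. In particular, $\Lambda$ has zero volume if $s<d$.

Theorem 3.2 includes adaptive rules, such as permuting only when the gradient stalls, as in [1]. The proof of Lemma 3.1 adapts the multiplicity argument of Buzzi [12] and Kruglikov and Rypdal [13]. Counting itineraries over a range of parameters is an idea from the theory of piecewise contractions; see [14]. Both proofs are in Appendix A.

## 4 Theoretical Analyses on the Covered Set

We use two known results. Write $\operatorname{Ent}(\nu,r)$ for the Shannon entropy of $\nu$ on a grid of side $r$.

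**Lemma 4.1** (**Hochman's Theorem** [7, Theorem 1.5], for homotheties). Let $0<\tau<1$, and let $Y_0,Y_1,\dots$ be i.i.d. with a finite support that affinely spans $\mathbb R^k$. Let $\nu$ and $\nu_L$ be the laws of $\sum_{i\ge0}\tau^iY_i$ and $\sum_{i<L}\tau^iY_i$. At least one of the following holds:

1) $\dim\nu=\min\{k,\operatorname{Ent}(Y_0)/\log(1/\tau)\}$.

2) For all large $q$, $\operatorname{Ent}(\nu_L,e^{-qL})/L\to\log(1/\tau)\dim\nu$.

3) For some nonzero proper subspace $V$, almost every conditional measure of $\nu$ on a translate of $V$ has dimension $\dim V$.

**Lemma 4.2** (**Polynomial Sublevel Inequality** [15]). If $p$ is a nonzero real polynomial on $\mathbb R^D$ of degree at most $k$, then $\operatorname{Leb}\{a\in\mathbb A:|p(a)|\le\epsilon\|p\|\}\le C_{k,\mathbb A}\,\epsilon^{1/k}$.

Our main result shows that Theorem 3.2 is sharp.

**Theorem 4.3** (Exact Dimension and Sharp Threshold). Let $h$ satisfy Assumption 2.1 and let $\eta$ be admissible. For almost every $a$ and every $x_0$, the following hold with probability one:

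1) The Hausdorff and box dimensions of $\Lambda$ equal $\min\{D-1,s\}$.

2) If $s>D-1$, then $\Lambda$ has positive volume.

3) If $s>2(D-1)$, then $\Lambda$ contains a cube.

**Lemma 4.4** (Admissibility Is Typical). Every rational $\eta$ is admissible. The inadmissible step sizes form a set of Hausdorff dimension zero.

By Bertrand's postulate, some prime divides $D!$ exactly once, so $s\ne D-1$ for rational $\eta$. For such $\eta$ and almost every $a$, we obtain almost surely

$$\operatorname{vol}(\Lambda)>0\iff D!\,|1-\eta|^{D-1}>1.\tag{3}$$

By the Lebesgue density theorem, (3) is also the exact condition for $\Lambda$ to cover some cube up to any prescribed small fraction. For $D=3$, it reads $|1-\eta|>1/\sqrt6$. Since $(D!)^{1/(D-1)}>D/e$, an entire cube is covered once $D\ge e/(1-\eta)^2$.

The proof has three parts. The first removes the kinks, in the spirit of Katok's horseshoe construction [16].

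**Lemma 4.5** (Large Self-Similar Subsets). For almost every $a$ and every $x_0$, almost surely there is $\beta>0$ with the following property. For infinitely many even $n$, there are $W\subseteq S_D^n$ with $|W|\ge\beta N^n$ and vectors $c_w\in\mathcal C_n$ such that

$$\Big\{\sum_{i\ge0}\lambda^{ni}(\eta B_{w_i}a+c_{w_i}):w_i\in W\Big\}\subseteq\Omega .$$

The offsets $c_w$ need not have any symmetry. The second part concerns only the terms of top degree in $a$, which the offsets cannot affect.

**Lemma 4.6** (Rank Inequality). For admissible $\eta$ there is $C$ with the following property. Let $T\subseteq\{0,\dots,n-1\}$, $1\le j\le d$ and $S\subseteq S_D^T$, and put $B(Q)=\sum_{t\in T}\lambda^tQ_t$. If $|S|>(j!)^{|T|}$, then there are $j$ pairs $Q^i,\tilde Q^i\in S$ such that the matrix with columns

$$\big(B(Q^i)-B(\tilde Q^i)\big)a,\qquad 1\le i\le j,$$

has a $j\times j$ minor $p(a)$ with $\|p\|\ge e^{-Cn}$.

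The bound $(j!)^{|T|}$ is optimal, because permutations of $j$ fixed coordinates give only $j-1$ directions. The third part converts this rank into dimension and volume.

**Theorem 4.7** (Self-Similar Measures with Arbitrary Offsets). Let $\eta$ be admissible. Fix an even $n$, a nonempty $W\subseteq S_D^n$ and vectors $c_w\in\mathbb R^D$. Put

$$\rho=\lambda^n,\qquad v_w=\Pi(\eta B_wa+c_w),\qquad s_W=s-\frac{d\log(N^n/|W|)}{\log(1/\rho)}.$$

Let $\mu$ be the law of $\sum_{i\ge0}\rho^iv_{w_i}$, with the $w_i$ independent and uniform on $W$. For almost every $a$:

1) $\dim\mu\ge\min\{d,s_W\}$.

2) If $s_W>d$ and the differences $B_w-B_{w'}$, for $w,w'\in W$, span $\mathcal M$, then $\mu$ is absolutely continuous on $H$.

3) If in addition $s_W>2d$, then the support of $\mu$ has nonempty interior.

For 2), we follow Shmerkin's method [8] of convolving a full-dimensional measure with one that has power Fourier decay. The decay comes from the Erdős–Kahane argument, which was applied to digit parameters on the line in [9].

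## 5 Examples

For $h=0$, the law of $\Pi x_t$ converges to that of $\eta\sum_k\lambda^kQ_k\Pi a$. In dimension two this would be a Bernoulli convolution. Theorem 4.7 with $W=S_D^2$ and $c_w=0$, together with the covering by $N^n$ balls of radius $O(|\lambda|^n)$, gives the following.

**Corollary 5.1** (The Limiting Law). Let $h=0$ and let $\eta$ be rational. For almost every $a$, the limiting law is absolutely continuous if $D!\,|1-\eta|^{D-1}>1$, and singular otherwise.

Requiring distinct coordinates cannot replace "almost every."

**Theorem 5.2** (Resonance). Let $b\ge12$ be a multiple of $4$. Take $D=b^2/4$, $\eta=1-1/b$, $h=0$ and $\eta a=(1,\dots,D)$. Then $\Lambda$ has zero volume, although $s>d$ and $s/d\to2$ as $b\to\infty$.

***Proof***: The claims about $s$ follow from $(D!)^{1/d}>D/e>b$ and Stirling's formula. Each $x\in\Omega$ has the form $\sum_{k\ge0}b^{-k}Q_k(\eta a)$. Modulo $\mathbb Z^D$, the vector $b^mx$ equals $b^{-1}Q_{m+1}(\eta a)$ plus a vector whose coordinates lie in an interval of length $(D-1)/(b(b-1))$.

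Put $\varphi(x)=|D^{-1}\sum_je^{2\pi ix_j}|$. Since $b$ divides $D$, we have $\sum_{j\le D}e^{2\pi ij/b}=0$. Hence

$$\varphi(b^mx)\le\frac{\pi(D-1)}{b(b-1)}<0.9\qquad\text{for all }m\ge0.$$

The function $\varphi$ depends only on $(x_j-x_D)_{j<D}$ modulo $\mathbb Z^d$, so the same bound holds on $\Lambda$. Multiplication by $b$ is ergodic on the torus, so $\sup_m\varphi(b^mx)=1$ for almost every $x\in H$. ∎

Covering a cube does not imply finding the optimum. If $h$ vanishes near $X$ and has a deep well elsewhere, a trajectory started in $X$ never approaches the global minimizer.

## 6 Conclusion

For the objectives (1) with typical $a$, the dimension of the covered set and the threshold for positive volume depend only on $D$ and the step size. We have not determined whether an entire cube is covered when $D-1<s\le2(D-1)$. Our lower bounds concern gradient descent with a uniform permutation at every step, and we make no claim about ADAM.

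## Appendix A

Constants may change from line to line. They never depend on the length that tends to infinity in the argument at hand.

**Lemma 3.1** (Kinks Create Few Itineraries).

***Proof***: Give pairs $(x,a)$ the norm $\max\{\|x\|,\eta\|a\|/(1-|\lambda|)\}$. Each affine branch of $(x,a)\mapsto(R\mathcal G(x),a)$ is then nonexpansive.

Fix $m$ and a word of length $m$. By (2), for $t<m$ we have $\ell_i(x_t)=L_{i,t}(x_0,a)-b$. The linear form $L_{i,t}$ does not depend on the itinerary. The number $b$ lies in a finite set and is determined by the earlier signs.

Choose $r>0$, uniformly over these words, so that on any set $Z$ of diameter at most $r$, each $L_{i,t}$ oscillates by less than the smallest gap in that finite set. For each $(i,t)$, at most one of the functions $L_{i,t}-b$ then has nonconstant sign on $Z$. The itinerary on $Z$ is therefore determined by the signs of at most $\kappa m$ affine functions on $\mathbb R^{2D}$. These have at most $(2\kappa m+1)^{2D}$ sign patterns.

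The image of each resulting piece again has diameter at most $r$. Covering $X\times\mathbb A$ by finitely many sets $Z$ and iterating gives at most $C_m(2\kappa m+1)^{2D\lceil n/m\rceil}$ itineraries. Take $m$ large. ∎

**Theorem 3.2** (Limitation of Every Permutation Rule).

***Proof***: For every $n$, all sufficiently late iterates lie in $\bigcup_{w\in S_D^n}F_w(X)$. By (2) and Lemma 3.1, this set is covered by $Ce^{\epsilon n}N^n$ closed balls of radius $C|\lambda|^n$. These balls also cover $\Omega$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

## Appendix B

**Lemma 4.4** (Admissibility Is Typical).

***Proof***: Suppose $\lambda=u/v$ in lowest terms, so that $v\ge2$. A rational root of $p\in\mathcal P_n$ has numerator $\pm1$. Hence $p(v/u)\ne0$, and $|p(v/u)|\ge|u|^{-dn}$.

For the second claim, fix $0<r<r_1<r_2<1$. All the polynomials $p$ are uniformly bounded on $|z|\le r_2$ and satisfy $|p(0)|=1$. By Jensen's formula, each has at most $K$ zeros $z_i$ in $|z|\le r_1$, with $K$ independent of $p$ and $n$.

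Write $p=p_0\prod_i(z-z_i)$. The maximum principle bounds $p_0$ uniformly on $|z|\le r_2$, and $|p_0(0)|\ge1$. Harnack's inequality then gives $|p_0|\ge c>0$ on $|z|\le r$.

Since $|\mathcal P_n|\le e^{Cn}$, the points of $[-r,r]$ at which some $p\in\mathcal P_n$ has modulus below $e^{-qn}$ are covered by $Ke^{Cn}$ intervals of length $O(e^{-qn/K})$. Those for which this happens infinitely often form a set of dimension at most $CK/q$. An inadmissible $\lambda\in[-r,r]$ either belongs to this set for every $q$ or is one of countably many roots. ∎

**Lemma B.1** (Anti-Concentration). There are $C,\gamma>0$ such that, for every linear functional $\phi$ on matrices with $\max_{S_D}\phi-\min_{S_D}\phi=1$, every interval $I$, and uniform $w\in S_D^n$,

$$\Pr(\phi(B_w)\in I)\le C(|I|+|\lambda|^n)^\gamma.$$

***Proof***: Choose $m$ with $|\lambda|^m\le1/4$. Condition on the $Q_k$ with $m\nmid k$, and reveal $Q_0,Q_m,\dots$ in order. Consider an $i$ with $|\lambda|^{im}\ge2(|I|+|\lambda|^n)$. The sum of the later unrevealed terms lies in an interval of length $|\lambda|^{im}/3$. The event therefore confines $\phi(Q_{im})$ to a known interval of length $5/6$. This has conditional probability at most $1-1/N$. Multiply over all such $i$. ∎

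**Lemma 4.5** (Large Self-Similar Subsets).

***Proof***: *Step 1: avoiding the kinks.* Let $E_n(a)$ be the set of $w\in S_D^n$ such that $|\ell_i(F_w(x))|\le|\lambda|^n$ for some $i$ and some $x\in X$. Put $u_i=\nabla\ell_i$. For fixed $w$, $i$ and itinerary, (2) shows that this inequality confines $a$ to a slab of width $C|\lambda|^n/\|B_w^\top u_i\|$.

If $u_i$ is parallel to $\mathbf 1$, then $\|B_w^\top u_i\|=(1-\lambda^n)/\eta$ is bounded below. Otherwise, Lemma B.1, applied to a multiple of $M\mapsto u_i^\top Me_1$, gives

$$\Pr(\|B_w^\top u_i\|<|\lambda|^{n/2})\le C|\lambda|^{\gamma n/2}.$$

Together with Lemma 3.1, this yields

$$\int_{\mathbb A}\Pr(E_n(a))\,da\le C|\lambda|^{\gamma n/2}+Ce^{\epsilon n}|\lambda|^{n/2}.$$

The right side is summable for small $\epsilon$. For almost every $a$, we can thus fix $n_0$ with $\sum_{n\ge n_0}\Pr(E_n(a))<1/2$. Put $r=|\lambda|^{n_0}$.

Call $t$ *safe* if $(R_{t-n_0+1},\dots,R_{t+j})\notin E_{n_0+j}(a)$ for all $j\ge0$. By the ergodic theorem, safe times almost surely have density at least $1/2$. If $t$ is safe and $x_{t-n_0}\in X$, then $|\ell_i(x_{t+j})|>r|\lambda|^j$ for all $i,j$. By induction on $j$, every point within $r$ of $x_t$, driven by the same permutations, has the same itinerary as $x_t$ forever.

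*Step 2: recurrence.* Partition $X$ into finitely many Borel cells of diameter at most $r/8$. Two further properties hold almost surely:

- Each word of length $n$ occurs with frequency $N^{-n}$, by the ergodic theorem.
- If a cell is visited infinitely often, then every finite word follows a visit infinitely often, by the conditional Borel–Cantelli lemma.

By pigeonholing, there are a cell $Z$ and a set $S$ of late safe times, of upper density $\alpha>0$, such that $x_t\in Z$ and $R_t\cdots R_1$ is constant for $t\in S$.

For arbitrarily large even $n$, the set $S\cap(S-n)$ has upper density at least $\alpha^2/2$. To see this, fix a large even $k$ and apply Cauchy–Schwarz to the sum of the indicators of $S-ik$, for $0\le i<M$, with $M>2/\alpha$. Two of these shifts intersect in upper density at least $\alpha^2/2$.

For such an $n$, let $W$ consist of the words $(R_{t+1},\dots,R_{t+n})$ with $t\in S\cap(S-n)$. The frequency property gives $|W|\ge\alpha^2N^n/2$, and each of these words has product equal to the identity.

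*Step 3: the subset.* Let $Y$ be a closed ball of radius $r/2$ centered in $Z$. By Step 1, for $w\in W$ we have $F_w(x)=\lambda^nx+\eta B_wa+c_w$ throughout $Y$. This map sends some point of $Z$ into $Z$, so $F_w(Y)\subseteq Y$ when $|\lambda|^n\le3/8$.

For each concatenation $v$ of words in $W$, the compact set $F_v(Y)$ is visited infinitely often and so meets $\Omega$. Every point of the asserted subset lies in such sets of arbitrarily small diameter, and $\Omega$ is closed. ∎

**Lemma 4.6** (Rank Inequality).

***Proof***: Take $z$ from Definition 2.4. Order $T$ increasingly if $z=\lambda$ and decreasingly if $z=1/\lambda$. Encode $Q\in S$ as a string that lists all the symbols $Q_t(1)$ in this order, then all the $Q_t(2)$, and so on.

Form a graph on $\{1,\dots,D\}$ by joining, for every two distinct strings, the two symbols at their first disagreement. Let its components have sizes $n_1,\dots,n_c$.

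Consider the prefix tree of the strings. The symbols available at a node are pairwise adjacent, so they lie in one component. At the position of $Q_t(l)$, they also exclude $Q_t(1),\dots,Q_t(l-1)$. Along any path, the product of the numbers of children at the positions belonging to one $t$ is therefore at most $\prod_in_i!$.

A walk that chooses children uniformly thus reaches each leaf with probability at least $(\prod_in_i!)^{-|T|}$. Since $u!\,v!\le(u+v-1)!$ for $u,v\ge1$,

$$|S|\le\Big(\prod_in_i!\Big)^{|T|}\le\big((D-c+1)!\big)^{|T|}.$$

The hypothesis forces $D-c\ge j$, so the graph contains a forest with $j$ edges. Choose $j$ rows on which its signed incidence matrix has determinant $\pm1$.

For edge $i$, choose a pair $Q^i,\tilde Q^i$ that produces it, with first disagreement at the position of $Q_{t_i}(l_i)$. Put $M_i=B(Q^i)-B(\tilde Q^i)$. Then

$$M_ie_l=0\quad(l<l_i),\qquad M_ie_{l_i}=\lambda^{t_i}y_i(z).$$

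The entries of $y_i$ are polynomials of degree less than $n$ with coefficients in $\{0,\pm1\}$, and $y_i(0)$ is the incidence vector of edge $i$.

Expand the chosen minor of $(M_1a,\dots,M_ja)$ multilinearly. Column $i$ involves only the variables $a_l$ with $l\ge l_i$. Comparing sums of indices shows that exactly one term contributes to the monomial $a_{l_1}\cdots a_{l_j}$. Its coefficient is $\lambda^{t_1+\dots+t_j}p_1(z)$ for some $p_1\in\mathcal P_n$. By admissibility, its modulus is at least $|\lambda|^{dn}e^{-Cn}$. ∎

**Theorem 4.7** (Self-Similar Measures with Arbitrary Offsets).

***Proof***: For $1\le l\le m$, let $\mu_{l,m}$ be the law of $\sum\rho^iv_{w_i}$, summed over those $i\ge0$ whose remainder modulo $m$ is less than $l$. It is self-similar with ratio $\tau=\rho^m$. Each step below discards a null set of $a$ for each of the countably many pairs $(l,m)$.

*Step 1: entropy in every projection.* Truncate the series to $i<mL$, and call the resulting law $\nu_L$. Its atoms $z_\omega(a)$ are indexed by $\omega\in W^{lL}$. In the notation of Lemma 4.6,

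$$z_\omega(a)=\eta\Pi B(Q)a+c_\omega,\qquad T\subseteq\{0,\dots,nmL-1\},\qquad|T|=nlL,$$

and $\omega\mapsto Q$ is injective. Note that $\Pi$ fixes the columns of $B(Q)-B(\tilde Q)$.

Consider all minors of matrices whose columns are at most $d$ differences $z_\omega(a)-z_{\omega'}(a)$. These are at most $e^{CL}$ polynomials of degree at most $d$. By Lemma 4.2 and Borel–Cantelli, there is $C_1$ such that, for almost every $a$ and all large $L$, all of them satisfy

$$|p(a)|\ge e^{-C_1L}\|p\|.\tag{B1}$$

Fix such an $a$. Let $U\subseteq H$ be *any* subspace of dimension $k\ge1$, let $\pi_U$ be the orthogonal projection onto it, and put $j=D-k$. Suppose more than $(j!)^{|T|}$ indices $\omega$ have $\pi_Uz_\omega(a)$ in one grid cell of side $e^{-qL}$.

The offsets do not affect the degree-$j$ part of a $j\times j$ minor. Lemma 4.6 therefore gives such a minor $p$, formed from differences within this cell, with $\|p\|\ge e^{-CL}$. These differences are bounded and lie within $Ce^{-qL}$ of $H\cap U^\perp$, which has dimension $j-1$. Hence $|p(a)|\le Ce^{-qL}$. For large $q$ and $L$, this contradicts (B1).

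Consequently,

$$\operatorname{Ent}(\pi_U\nu_L,e^{-qL})\ge lL\Big(n\log\frac{D!}{(D-k)!}-\log\frac{N^n}{|W|}\Big)\ge L\log(1/\tau)\cdot\frac kd\cdot\frac{l\,s_W}{m}.\tag{B2}$$

The last step uses $k\ge1$ and the fact that $\log(D!/(D-k)!)$ is the sum of the $k$ largest of the $d$ numbers $\log2,\dots,\log D$.

*Step 2: dimension.* Put $\theta=\min\{1,ls_W/(md)\}$. We show by induction on $k=\dim U$ that $\nu=\pi_U\mu_{l,m}$ has dimension at least $k\theta$. We may assume $k\ge1$ and $\theta>0$. By (B2), $\nu$ is not a point mass. Apply Lemma 4.1 in the affine hull of its support.

If alternative 2) holds, or if $\dim\nu=\operatorname{Ent}(Y_0)/\log(1/\tau)$, the claim follows from (B2). Otherwise, there is a nonzero subspace $V\subseteq U$, possibly parallel to the whole hull, along which the conditional measures have full dimension. The slicing inequality for Hausdorff measures [17, 2.10.25] and the induction hypothesis give

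$$\dim\nu\ge\dim V+\dim\pi_{U\cap V^\perp}\mu_{l,m}\ge\dim V+(k-\dim V)\theta\ge k\theta.$$

Taking $U=H$ yields

$$\dim\mu_{l,m}\ge\min\{d,\ ls_W/m\}.\tag{B3}$$

The case $l=m$ is assertion 1).

*Step 3: Fourier decay.* Assume the spanning hypothesis. We show that, for almost every $a$, there is $\delta>0$ with

$$|\widehat{\mu_{1,m}}(\xi)|\le C\|\xi\|^{-\delta}\qquad(\xi\in H).\tag{B4}$$

Fix $w_*\in W$, and define $\Phi_a:H\to\mathbb R^W$ by $\Phi_a\xi=(\langle\xi,v_w-v_{w_*}\rangle)_{w\in W}$. For a fixed basis $\xi_1,\dots,\xi_d$ of $H$, let $p_y(a)$ be the Gram determinant of $\Phi_a\xi_1,\dots,\Phi_a\xi_d,y$. This is a polynomial in $a$ of degree at most $2d$.

The part of $\Phi_a\xi$ that is linear in $a$ is $\Psi(\xi(\Pi a)^\top)$, where $\Psi(M)=(\eta\langle M,B_w-B_{w_*}\rangle)_w$ is injective on $\mathcal M$. Since $D\ge3$, we can choose $a,a'$ with $\Pi a,\Pi a'$ linearly independent. The two corresponding maps of $\xi$ are injective, and their ranges meet only at zero. For each $y\ne0$, the degree-$2d$ part of $p_y$ is therefore nonzero at $a$ or $a'$. It follows that $\Phi_a$ is injective for almost every $a$. By compactness, also

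$$\|p_y\|\ge c>0\qquad\text{whenever }1\le\|y\|_\infty\le1/\tau.\tag{B5}$$

For $y$ in this shell, call $i\in\{0,\dots,L\}$ *far* if $\tau^{-i}y$ has sup-distance at least $1/(2+2/\tau)$ from $\mathbb Z^W$. Let $\mathcal Y_L$ be the set of $y$ with fewer than $\alpha L$ far indices.

Let $K_i$ be a nearest lattice point to $\tau^{-i}y$. Given $K_i$, there are boundedly many choices for $K_{i+1}$. If neither $i$ nor $i+1$ is far, then $\|K_{i+1}-K_i/\tau\|_\infty<1/2$, so there is at most one choice. Counting the sets of far indices and the remaining choices shows that $\mathcal Y_L$ splits into at most $Ce^{\psi(\alpha)L}$ sets of diameter $O(\tau^L)$, where $\psi(\alpha)\to0$ as $\alpha\to0$. Choose one representative from each.

If the range of $\Phi_a$ meets $\mathcal Y_L$, then $p_y(a)\le C\tau^{2L}$ for some representative $y$. By (B5) and Lemma 4.2, the set of such $a\in\mathbb A$ has measure at most $Ce^{\psi(\alpha)L}\tau^{L/d}$. This is summable for small $\alpha$. For almost every $a$, the range thus misses $\mathcal Y_L$ for all large $L$.

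For large $\xi$, write $\Phi_a\xi=\tau^{-L}y$ with $y$ in the shell. Injectivity gives $L\ge c\log\|\xi\|$. We have

$$|\widehat{\mu_{1,m}}(\xi)|\le\prod_{j=0}^{L}\Big|\frac1{|W|}\sum_{w\in W}e^{2\pi i\tau^{-j}y_w}\Big|.$$

Since $y_{w_*}=0$, each far index contributes a factor of at most $1-c$. There are at least $\alpha L$ of them, which proves (B4).

*Step 4: volume and interior.* Suppose $(l-1)s_W/m\ge d$. We may take $\delta<1/2$ in (B4). By (B3), $\mu_{l-1,m}$ has lower local dimension at least $d$ almost everywhere. It is therefore a countable sum of measures $\nu$ satisfying $\nu(B(x,r))\le C_\nu r^{d-\delta}$. Each has finite $(d-2\delta)$-energy, so [18, Lemma 12.12] gives

$$\int_H|\hat\nu(\xi)|^2\|\xi\|^{-2\delta}\,d\xi<\infty.$$

By (B4), the convolution of $\nu$ with any dilate of $\mu_{1,m}$ has an $L^2$ density. Now $\mu_{l,m}$ is the convolution of $\mu_{l-1,m}$ with such a dilate, so it is absolutely continuous.

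If $s_W>d$, take $l=m$ large to obtain 2). If $s_W>2d$, take $m=2l$ large. Then $K=\operatorname{supp}\mu_{l,2l}$ has positive volume, and $\operatorname{supp}\mu=K+\rho^lK$. By Steinhaus's theorem, a sum of two sets of positive volume has nonempty interior. This proves 3). ∎

**Theorem 4.3** (Exact Dimension and Sharp Threshold).

***Proof***: There are countably many choices of $(n,W,(c_w))$ with $c_w\in\mathcal C_n$, and this list does not depend on $a$. For almost every $a$, Theorem 4.7 therefore holds for all of them at once.

Take the systems supplied by Lemma 4.5. They satisfy $\operatorname{supp}\mu\subseteq\Lambda$. Since $|W|\ge\beta N^n$, we have $s_W\to s$ as $n\to\infty$.

The spanning hypothesis holds for large $n$. Otherwise, some linear functional that is nonzero on $\mathcal M$ would be constant on $\{B_w:w\in W\}$. Differences of permutation matrices span $\mathcal M$, so this functional is nonconstant on $S_D$. Lemma B.1 would then give $\beta\le C|\lambda|^{\gamma n}$, which fails for large $n$.

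Theorem 4.7 now gives 2), 3) and the lower bound in 1). Theorem 3.2 and the inclusion $\Lambda\subseteq H$ give the upper bound. ∎
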